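# A Pinching Theorem for the Painlevé–Kuratowski Stability of Set Optimization Problems Under All Additive Ordering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies set optimization problems on a compact convex subset of $\mathbb R^n$, ordered by a closed, possibly nonconvex set $S$ with $S+S\subseteq S$ and $0\in\partial S$, whose recession cone contains a fixed solid cone. First, we treat strictly quasiconvex problems whose values are translates of one compact set. We show that stability, connectedness and contractibility of the approximate solution sets under all such $S$ are equivalent, and we give a necessary and sufficient condition for them. These properties hold for two criteria and can fail for three. Next, we prove that they hold for $n\ge2$ whenever the scalarized objectives are smooth and strongly convex with condition number at most $(n+1)/(n-1)$ and the feasible set contains their unconstrained minimizers. This bound is exact for $n=2$ and cannot be raised beyond $1+O((\log n)^4/n)$. Strictly below the bound we obtain Hausdorff rates that do not depend on $S$. They cover exact minimal solutions when the values have a fixed shape, and tolerances above an explicit level when the shape varies in a Lipschitz way. Finally, for a fixed shape, finitely many criteria and a $C^2$ positively curved efficient frontier, no bound on the condition number is needed if $S$ is close enough to its convex hull.

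*2020 Mathematics Subject Classification.* 49J53, 90C29, 90C31.

*Key words and phrases.* set optimization, additive ordering set, recession cone, Painlevé–Kuratowski convergence, contractibility, condition number.

## 1. Introduction

In set optimization, following Kuroiwa [13], decisions are compared through the whole sets of their outcomes; see [11] for a survey. The comparison is usually defined by a convex cone. A cone requires every fraction of an acceptable trade-off to be acceptable, and so it excludes indivisibilities and fixed costs. This has led to order relations defined by more general sets, such as improvement sets [15, 17] and arbitrary proper subsets of the image space [12]. The natural remaining assumption on such a set $S$ is additivity, $S+S\subseteq S$, which makes the relation transitive.

For cones, the stability of solution sets is well developed. Painlevé–Kuratowski convergence under perturbations was obtained by Han, Zhang and Huang [9] and by Han [6, 7]. Arcwise connectedness was proved in [8] and contractibility in [3]. Convergence and continuity results for improvement sets appear in [15, 17].

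Peng, Shao, Zeng and Xiao [16] considered additive ordering sets whose recession cone has interior points. For monotone sequences of tolerances, they proved upper convergence of the weak minimal approximate solution sets and lower convergence of the minimal approximate solution sets. Their result on lower convergence of the weak minimal approximate solution sets, [16, Theorem 4.9], requires $S$ to be a convex cone. They suggested, on the strength of an example, that this requirement can be dropped. They also proposed connectedness and Hausdorff continuity under general ordering sets as further problems.

The obstacle is that the cone arguments move a point a short way towards a point that dominates it. When $S$ is not convex, this short move need not be an improvement. Our approach is to add improvements instead of subdividing them. Two best improvements at a point can be performed one after the other, and so they cannot point in very different directions. If the problem is well conditioned, Jung's theorem then yields a common descent direction, whatever the shape of $S$.

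Write $F(x)=f(x)+B(x)$, with $f$ single-valued and $B(x)$ compact. Our results are as follows.

1. For constant $B$ and strictly quasiconvex scalarizations of $f$, Theorem 3.6 characterizes the problems for which the conclusion of [16, Theorem 4.9] holds under all additive ordering sets. They are exactly the problems whose approximate solution sets are always connected, or always contractible. The suggestion in [16] is false for three criteria (Example 3.8).
2. Theorem 4.2 is the pinching theorem. For constant $B$, condition number at most $(n+1)/(n-1)$ suffices, provided that the feasible set contains the unconstrained minimizers of the scalarizations. By Theorem 4.4, the best bound is $3$ for $n=2$ and $1+n^{-1+o(1)}$ in general.
3. Strictly below this bound, and when the feasible set contains the unconstrained weak minimal solutions, Theorem 4.7 gives rates that are uniform in $S$. They apply to Lipschitz $B$ above an explicit tolerance, and to exact minimal solutions when $B$ is constant.
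4. For constant $B$ and a finite-dimensional image space, Theorem 4.8 allows active constraints. It also allows any condition number if the frontier is $C^2$ and positively curved and $S$ is close enough to its convex hull.

We use the Gerstewitz function [5], its extension to sets [10], and the associated gap function, which appears for cones in [7]. The descent argument for error bounds is standard [1]. The obstruction in Definition 3.2 resembles the lattice-free simplices of Bárány, Howe and Scarf [2]. There is also an analogy with optimal transport, where Loeper [14] tied the connectedness of contact sets to a fourth-order condition on the cost. Here additivity allows a second-order condition.

Section 2 contains notation and preliminary lemmas. Section 3 characterizes the problems that are stable under all additive ordering sets. Section 4 proves the pinching theorem, its sharpness and the convergence rates.

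## 2. Preliminaries

Let $\mathbb R^n$ carry the Euclidean norm $|\cdot|$, and let $Y$ be a real normed space. Fix a closed convex cone $C\ne Y$ and a point $u\in\operatorname{int}C$. Put
$$\Sigma=\{w\in Y^*:w\ge0\text{ on }C,\ w(u)=1\},\qquad \|z\|_u=\max_{w\in\Sigma}|w(z)|.$$
The set $\Sigma$ is convex, bounded and compact in the weak* topology, which we always use on it. Hausdorff distances $d_H$ in $Y$ refer to the seminorm $\|\cdot\|_u$.

The recession cone of $S\subseteq Y$ is $S^\infty=\{z:S+tz\subseteq S\ \forall t\ge0\}$. We denote by $\mathcal S$ the family of closed sets $S$ such that
$$S+S\subseteq S,\qquad 0\in\partial S,\qquad C\subseteq S^\infty .$$
For $S\in\mathcal S$ and $\varepsilon\ge0$, define as in [16]
$$A\le_S^\varepsilon A'\iff A'\subseteq A+S+\varepsilon u,\qquad A<_S^\varepsilon A'\iff A'\subseteq A+\operatorname{int}S+\varepsilon u.$$

Let $F:\mathbb R^n\rightrightarrows Y$ be $d_H$-continuous with nonempty compact values, and let $K\subseteq\mathbb R^n$ be nonempty, compact and convex. We consider
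$$\text{(SOP)}\qquad \min{}_S\ F(x)\quad\text{s.t. } x\in K.$$
For $M\subseteq\mathbb R^n$, let $E(\varepsilon,M)$ be the set of $x\in M$ such that, for $y\in M$, the relation $F(y)\le_S^\varepsilon F(x)$ implies $F(x)\le_S^\varepsilon F(y)$. Define $W(\varepsilon,M)$ in the same way with $<_S^\varepsilon$. The exact minimal and weak minimal solution sets are $E(M)=E(0,M)$ and $W(M)=W(0,M)$.

**Lemma 2.1.** *Let $S\in\mathcal S$. Some $\ell\in\Sigma$ is nonnegative on $S$. The function $\rho(z)=\max\{t:z-tu\in S\}$ is finite and superadditive, and*
$$\min_{w\in\Sigma}w(z)\le\rho(z)\le\ell(z),\qquad \rho(z+tu)=\rho(z)+t.$$
*It is $C$-monotone and $1$-Lipschitz for $\|\cdot\|_u$. Moreover, $S=\{\rho\ge0\}$ and $\operatorname{int}S=\{\rho>0\}$.*

*Proof.* Suppose that $\operatorname{conv}S$ meets $-\operatorname{int}C$. Then so does a rational convex combination of points of $S$. Clearing denominators, we find that $S$ meets $-\operatorname{int}C$. Hence $0\in S+\operatorname{int}C\subseteq\operatorname{int}S$, a contradiction. Separation now gives $\ell$. The other assertions follow from $C\subseteq S\subseteq\{\ell\ge0\}$ and $S+S\subseteq S$. □

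Define
$$\Delta(x,y)=\min_{b\in F(x)}\max_{a\in F(y)}\rho(b-a),\qquad g_M(x)=\sup_{y\in M}\Delta(x,y),\qquad g=g_K .$$
The number $\Delta(x,y)$ is $1$-Lipschitz in each of the sets $F(x)$ and $F(y)$.

**Lemma 2.2.**

(i) *$\Delta(x,x)=0$, $\ \Delta(x,z)\ge\Delta(x,y)+\Delta(y,z)$, and $\Delta(x,y)\le\min\ell(F(x))-\min\ell(F(y))$.*

(ii) *For $\varepsilon\ge0$, $W(\varepsilon,M)=\{x\in M:g_M(x)\le\varepsilon\}$ and $E(\varepsilon,M)\subseteq W(\varepsilon,M)$. If $M$ is compact and $\varepsilon>0$, then $E(\varepsilon,M)=\{x\in M:g_M(x)<\varepsilon\}$.*

(iii) *If $M$ is compact and $x\in M$, then $\Delta(x,z)\ge0$ for some $z\in E(M)$.*

*Proof.* (i) The second inequality follows by choosing $b$ to minimize $\ell$. Together with $\rho(0)=0$, it gives $\Delta(x,x)=0$. The first inequality follows from the superadditivity of $\rho$.

(ii) The relations $F(y)\le_S^\varepsilon F(x)$ and $F(y)<_S^\varepsilon F(x)$ mean $\Delta(x,y)\ge\varepsilon$ and $\Delta(x,y)>\varepsilon$, respectively. Now use $\Delta(x,y)+\Delta(y,x)\le0$.

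(iii) The relation $\Delta\ge0$ is a closed preorder on a compact set, so Zorn's lemma applies. □

**Definition 2.3.** Let $\varepsilon>0$. We call (SOP) *stable at $\varepsilon$* if both $E(\varepsilon_j,K_j)$ and $W(\varepsilon_j,K_j)$ converge to $W(\varepsilon,K)$ in the sense of Painlevé–Kuratowski whenever $\varepsilon_j\to\varepsilon$ and $K_j$ are nonempty compact sets with $d_H(K_j,K)\to0$.

The sets $K_j$ need not be convex, and the sequence $\varepsilon_j$ need not be monotone. We write $\operatorname{Li}$ and $\operatorname{Ls}$ for lower and upper limits of sets.

**Lemma 2.4.** *Let $\varepsilon>0$, and let $T:K\times[0,1]\to K$ be continuous with $T(x,0)=x$ and $g(T(x,t))\le g(x)$. If $g(T(x,1))<g(x)$ whenever $g(x)\ge\varepsilon$, then $E(\varepsilon,K)$ and $W(\varepsilon,K)$ are contractible.*

*Proof.* The map $T(\cdot,1)$ lowers $g$ by a fixed amount on the compact set $\{g\ge\varepsilon\}$. So one of its iterates maps $K$ into $E(\varepsilon,K)$. On either solution set this iterate is homotopic to the identity. It is also null-homotopic there, because it factors through the convex set $K$. □

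The next lemma is a case of Jung's theorem on the sphere [4].

**Lemma 2.5.** *Let $d\ge2$, and let $V$ be a nonempty compact set of nonzero vectors in a Euclidean space of dimension at most $d$. Suppose that $\langle v,v'\rangle>-|v||v'|/d$ for all $v,v'\in V$. Then there is a unit vector $e$ in the convex cone generated by $V$ such that $\langle e,v\rangle>|v|/d$ on $V$. In particular, $|\sum\lambda_iv_i|>\frac1d\sum\lambda_i|v_i|$ for every convex combination of points of $V$.*

*Proof.* Normalize the vectors of $V$. A convex combination $p$ of $N\ge2$ of them with positive coefficients satisfies
$$|p|^2>\Big(1+\frac1d\Big)\frac1N-\frac1d .$$
The right side is nonnegative for $N\le d+1$, so $0\notin\operatorname{conv}V$ by Carathéodory's theorem. The point $p$ of $\operatorname{conv}V$ nearest to $0$ lies in a supporting hyperplane. It is therefore a combination of at most $d$ vectors, and $|p|>1/d$. Take $e=p/|p|$. □

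## 3. Some characterizations of stability for (SOP)

In this section we assume the following.

**(H)** $F(x)=f(x)+B$, where $B$ is nonempty and compact, $f:\mathbb R^n\to Y$ is continuous, and $w\circ f$ is strictly quasiconvex on $K$ for every $w\in\Sigma$.

The last condition holds if $f$ is strictly natural quasi $C$-convex in the sense used in [9, 16].

Under (H) we have $\Delta(x,y)=\rho_B(f(x)-f(y))$, where $\rho_B(z)=\min_{b\in B}\max_{a\in B}\rho(z+b-a)$. As in Lemma 2.2, $\rho_B$ is superadditive, and $\rho\le\rho_B\le\ell$ for every $\ell\in\Sigma$ that is nonnegative on $S$. Since $\overline{\operatorname{conv}}\,S$ is a convex cone, it follows that $\rho_B$ is the function of Lemma 2.1 for the set
$$S_B=\{\rho_B\ge0\}\in\mathcal S,\qquad S\subseteq S_B\subseteq\overline{\operatorname{conv}}\,S.\tag{3.1}$$
Replacing $S$ by $S_B$, we take $B=\{0\}$ in the proofs.

For $w\in\Sigma$, let $x(w)$ be the unique minimizer of $w\circ f$ on $K$. Put $a(w)=f(x(w))$ and $h(w)=w(a(w))$. These maps are continuous on $\Sigma$. Define
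$$G(z)=\min_{w\in\Sigma}\,[w(z)-h(w)],\qquad \Gamma(z)=\max_{y\in K}\rho(z-f(y)).$$
Both functions are $C$-monotone and $1$-Lipschitz, and both increase by $t$ when $tu$ is added to $z$. Also $g=\Gamma\circ f$, and $G\ge0$ on $\operatorname{conv}f(K)$.

**Lemma 3.1.** *For each $z\in Y$ there is exactly one $\pi(z)\in K$ with $z-G(z)u\in f(\pi(z))+C$. The map $\pi$ is continuous, and*
$$g(\pi(z))\le\Gamma(z)-G(z),\qquad \Gamma(z)=\max_{s\in Y}\,[\rho(s)+G(z-s)]=\max_{s\in S}G(z-s).\tag{3.2}$$

*Proof.* Let $z'=z-G(z)u$, and let $w$ attain $G(z)$, so that $w(z')=h(w)$. By separation, $z'=\lim(\int f\,d\mu_j+c_j)$ with finitely supported probability measures $\mu_j$ on $K$ and $c_j\in C$. Applying $w$ gives $\int w\circ f\,d\mu_j\to h(w)$. Thus $\mu_j$ concentrates at $x(w)$, and $z'\in a(w)+C$. Conversely, $z'\in f(y)+C$ forces $y=x(w)$. Hence $\pi$ is well defined, and it is continuous because its graph is closed.

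The inequality in (3.2) follows from monotonicity. Testing $\Gamma(z)$ with $y=\pi(z-s)$ gives $\Gamma(z)\ge\rho(s)+G(z-s)$ for every $s$. If $y$ attains $\Gamma(z)$, then $s=z-f(y)-\Gamma(z)u$ belongs to $S$ and satisfies $G(z-s)\ge\Gamma(z)$. □

For $k\in\mathbb Z_+^N$ we write $|k|=\sum k_i$.

**Definition 3.2.** A *trap* consists of weights $w_1,\dots,w_N\in\Sigma$, a weight $w_0\in\operatorname{conv}\{w_1,\dots,w_N\}$ and a number $\tau>0$ such that, with $a_i=a(w_i)$,
$$G\Big(a_0+\sum_{i=1}^Nk_i(a_i-a_0)\Big)\le-(|k|-1)\tau\qquad\text{for all }k\in\mathbb Z_+^N\text{ with }|k|\ge2.\tag{3.3}$$

This definition does not involve $S$. It says that each step from $a_0$ to $a_i$ stays in $f(K)+C$, while every sum of two or more of these steps leaves that set by a definite margin.

Given $S\in\mathcal S$ and $x\in K$, put
$$\Sigma(x)=\{w\in\Sigma:\rho(f(x)-a(w))=g(x)\}.$$
This set-valued map has a closed graph. Its values are nonempty, because a point $y$ attaining $g(x)$ satisfies $G(f(y))=0$ by (3.2). We call $x$ *critical* if $g(x)>0$ and $x=x(w)$ for some $w\in\overline{\operatorname{conv}}\,\Sigma(x)$.

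**Lemma 3.3.** *If there is no critical point, then for every $\varepsilon>0$ the problem (SOP) is stable at $\varepsilon$, and $E(\varepsilon,K)$ and $W(\varepsilon,K)$ are contractible.*

*Proof.* Let $K^+=\{x\in K:g(x)\ge\varepsilon/2\}$. For $x\in K^+$ and $w\in\overline{\operatorname{conv}}\,\Sigma(x)$ we have $h(w)<w(f(x))$. By the minimax theorem, some $b\in\operatorname{conv}f(K)$ satisfies $w(b-f(x))<0$ for all $w\in\Sigma(x)$. The same $b$ works near $x$. A partition of unity therefore gives a continuous map $b:K^+\to\operatorname{conv}f(K)$ such that $d(x)=b(x)-f(x)$ satisfies
$$w(d(x))<0\qquad\text{for all }x\in K^+,\ w\in\Sigma(x).\tag{3.4}$$

We claim that, for some $t_0\in(0,1]$,
$$\Gamma(f(x)+td(x))<g(x)\qquad\text{for all }x\in K^+,\ 0<t\le t_0.\tag{3.5}$$
Suppose that this fails for $x_j\in K^+$ and $t_j\downarrow0$. Write $z_j=f(x_j)$ and $d_j=d(x_j)$. Let $y_j$ attain $\Gamma(z_j+t_jd_j)$, and let $w_j$ attain $G(f(y_j)-t_jd_j)$. By (3.2) with $s=z_j+t_jd_j-f(y_j)$,
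$$\Gamma(z_j)\ge\Gamma(z_j+t_jd_j)+w_j(f(y_j))-h(w_j)-t_jw_j(d_j).$$
Hence $0\le w_j(f(y_j))-h(w_j)\le t_jw_j(d_j)$. Pass to a subnet along which $(x_j,y_j,w_j)\to(x,y,w)$. Then $y=x(w)$ and $y$ attains $g(x)$, so $w\in\Sigma(x)$. But $w(d(x))\ge0$, contrary to (3.4). This proves (3.5).

We now deform $K$ in two stages. First move $x$ along the segment to $\pi(f(x))$. Since $f(x)\in f(\pi(f(x)))+C$, strict quasiconvexity shows that $g<g(x)$ at the interior points of this segment, if it is nondegenerate. Then follow the path
$$t\mapsto\pi\big(f(x)+t\chi(x)d(x)\big),\qquad 0\le t\le t_0,$$
where $\chi:K\to[0,1]$ is continuous, vanishes on $\{g\le\varepsilon/2\}$ and equals $1$ on $\{g\ge\varepsilon\}$. The argument of $\pi$ lies in $\operatorname{conv}f(K)$. By (3.2) and (3.5), $g\le g(x)$ on this path, with strict inequality when $t\chi(x)>0$. Lemma 2.4 gives contractibility.

If $g(x)=\varepsilon$, one of the two stages provides points arbitrarily near $x$ at which $g<\varepsilon$. Thus $W(\varepsilon,K)=\operatorname{cl}E(\varepsilon,K)$. Finally, $g_{K_j}(x_j)\to g(x)$ whenever $x_j\to x$ and $d_H(K_j,K)\to0$. Lemma 2.2 therefore gives
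$$\operatorname{Ls}W(\varepsilon_j,K_j)\subseteq W(\varepsilon,K),\qquad E(\varepsilon,K)\subseteq\operatorname{Li}E(\varepsilon_j,K_j).$$
Lower limits are closed, so (SOP) is stable at $\varepsilon$. □

**Lemma 3.4.** *If $x$ is critical, then there is a trap with $w_1,\dots,w_N\in\Sigma(x)$.*

*Proof.* By the continuity of $a$, there is a finite convex combination $w_0$ of weights $w_i\in\Sigma(x)$ such that $\|a_0-f(x)\|_u\le g(x)/2$. For $s=\sum k_i(f(x)-a_i)$, superadditivity gives $\rho(s)\ge|k|g(x)$. By (3.2),
$$G\Big(f(x)+\sum k_i(a_i-f(x))\Big)\le-(|k|-1)g(x).$$
Replacing $f(x)$ by $a_0$ moves the argument of $G$ by $(|k|-1)(f(x)-a_0)$. Hence (3.3) holds with $\tau=g(x)/2$. □

**Lemma 3.5.** *Suppose that there is a trap, and let $B=\{0\}$. Then there are $S\in\mathcal S$ and $\varepsilon>0$ for which $W(\varepsilon,K)$ is disconnected. Moreover, $W(\varepsilon,K)\not\subseteq\operatorname{Li}W(\varepsilon_j,K_j)$ for some $\varepsilon_j\searrow\varepsilon$ and some compact sets $K_j$ with $d_H(K_j,K)\to0$.*

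*Proof.* Put $\varepsilon=\tau/4$, $x_0=x(w_0)$ and
$$D_i=\{a_0-a_i-\varepsilon u+z:\ w_i(z)=0,\ \|z\|_u\le\varepsilon\}.$$
Let $S$ be the closure of the set of all sums of a point of $C$ and finitely many points of $\bigcup D_i$, the empty sum included. We claim that
$$G(a_0-s)\le\varepsilon\qquad\text{for all }s\in S.\tag{3.6}$$
By monotonicity and continuity, it suffices to consider a sum with $k_i$ terms from $D_i$. For $|k|=0$, use $G(a_0)=0$. For $s\in D_i$, testing with $w_i$ gives $G(a_0-s)\le\varepsilon$. For $|k|\ge2$, inequality (3.3) gives
$$G(a_0-s)\le-4(|k|-1)\varepsilon+2|k|\varepsilon\le0 .$$

If $0$ were interior to $S$, then $S$ would contain $-tu$ for arbitrarily large $t$, contrary to (3.6). Thus $S\in\mathcal S$. By (3.2) and (3.6), $g(x_0)\le\varepsilon$.

Let $x\in K$ be so near $x_0$ that $d=f(x)-a_0$ satisfies $\|d\|_u\le\varepsilon/2$. Taking $z=d-w_i(d)u$ in the definition of $D_i$ gives $\rho(f(x)-a_i)\ge\varepsilon+w_i(d)$. Therefore
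$$\max_i\rho(f(x)-a_i)\ge\varepsilon+w_0(f(x))-h(w_0).\tag{3.7}$$
It follows that $g(x_0)=\varepsilon$ and that $x_0$ is isolated in $W(\varepsilon,K)$. This set also contains $x(\ell)$, where $g$ vanishes. So it is disconnected.

By (3.3), $x(w_i)\ne x_0$ for $i\ge1$. Obtain $K_j$ by removing from $K$ the open ball of radius $r_j\downarrow0$ about $x_0$, where $r_1$ is so small that no $x(w_i)$ with $i\ge1$ is removed. Then $d_H(K_j,K)\le2r_j$. The numbers $\tau_j=\min_{K_j}w_0\circ f-h(w_0)$ are positive and nonincreasing. Put $\varepsilon_j=\varepsilon+\tau_j/(j+1)$. By (3.7), all the sets $W(\varepsilon_j,K_j)$ miss one fixed neighbourhood of $x_0$. □

**Theorem 3.6.** *Let $f$ and $K$ be as in (H). The following statements are equivalent.*

(a) *(SOP) is stable at every $\varepsilon>0$, for all $S\in\mathcal S$ and all $B$.*

(b) *For all $S\in\mathcal S$ and all $B$, $W(\varepsilon,K)\subseteq\operatorname{Li}W(\varepsilon_j,K_j)$ whenever $\varepsilon_j\searrow\varepsilon>0$ and the compact sets $K_j$ satisfy $d_H(K_j,K)\to0$.*

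(c) *$E(\varepsilon,K)$ and $W(\varepsilon,K)$ are contractible for all $\varepsilon>0$, all $S\in\mathcal S$ and all $B$.*

(d) *$W(\varepsilon,K)$ is connected for all $\varepsilon>0$, all $S\in\mathcal S$ and all $B$.*

(e) *There is no trap.*

*Proof.* By (3.1) and Lemmas 3.3 and 3.4, (e) implies (a) and (c). These imply (b) and (d), respectively. By Lemma 3.5, each of (b) and (d) implies (e). □

**Corollary 3.7.** *Under (H), statements (a)–(e) hold if $\dim Y\le2$ or $\dim K\le1$.*

*Proof.* It suffices to show that $\ell\circ a$ is quasiconvex on $\Sigma$ for each $\ell\in\Sigma$. Indeed, for the $\ell$ of Lemma 2.1, the set $\{w:\ell(a(w))\le\ell(f(x))-g(x)\}$ is then closed and convex and contains $\Sigma(x)$. So no point $x$ is critical.

Let $w_0=(1-t)\ell+tw_1$ with $0\le t<1$. From $w_0(a_0)\le w_0(a_1)$ and $w_1(a_1)\le w_1(a_0)$ we get $\ell(a_0)\le\ell(a_1)$. Thus $\ell\circ a$ is nondecreasing along rays from $\ell$. This settles the case $\dim Y\le2$, where $\Sigma$ is a segment.

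If $K$ is a segment and $w_0\in[w_1,w_2]$, then $x(w_0)$ lies between $x(w_1)$ and $x(w_2)$. Otherwise a move towards these points would lower both $w_1\circ f$ and $w_2\circ f$. Now use the quasiconvexity of $\ell\circ f$. □

The examples accompanying the theorems of [16] have one variable and at most two criteria. The next example shows what happens just outside this range.

**Example 3.8.** Let $C=\mathbb R^3_+$, $u=(1,1,1)$ and $K=\operatorname{conv}\{(0,0),(1,1),(-1,1)\}$. Put $f_i(x)=\frac12|x-p_i|^2$, where $p_1=(2,0)$, $p_2=(-2,0)$ and $p_3=(0,2)$. Let $w_1,w_2$ be the first two coordinate functionals and $w_0$ their midpoint. Then
$$x(w_1)=(1,1),\qquad x(w_2)=(-1,1),\qquad x(w_0)=(0,0).$$
The values of $f_3$ at these points are $1,1,2$, and $\min_Kf_3=\frac12$. Testing with the third coordinate bounds the left side of (3.3) by $\frac32-|k|$. So there is a trap with $\tau=\frac12$. By Lemma 3.5, [16, Theorem 4.9] does not extend to all additive ordering sets, and connectedness fails as well.

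## 4. Painlevé–Kuratowski convergence for pinched problems

**Definition 4.1.** Let $c>0$ and $0\le\delta<1$. A differentiable real function $\theta$ on a Euclidean space is *$(c,\delta)$-pinched* if $x\mapsto\nabla\theta(x)-cx$ is $c\delta$-Lipschitz. A continuous map $f:\mathbb R^n\to Y$ is *$(c,\delta)$-pinched* if $w\circ f$ is $(c,\delta)$-pinched for every $w\in\Sigma$.

Equivalently, $\theta$ is strongly convex with modulus $c(1-\delta)$ and has a $c(1+\delta)$-Lipschitz gradient. The *condition number* is $(1+\delta)/(1-\delta)$. For $C=\mathbb R^m_+$ and $u=(1,\dots,1)$, it is enough to check the components of $f$. A pinched function satisfies
$$\big|\theta(x+v+v')-\theta(x+v)-\theta(x+v')+\theta(x)-c\langle v,v'\rangle\big|\le c\delta|v||v'|.\tag{4.1}$$

**Theorem 4.2.** *Let $F=f+B$ with $B$ constant. Let $d\ge2$ be an integer such that $n\le d$ or $\dim Y\le d$. Suppose that*

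(i) *$f$ is $(c,\delta)$-pinched with condition number at most $(d+1)/(d-1)$, that is, $\delta\le1/d$;*

(ii) *$K$ contains the minimizer of $w\circ f$ on $\mathbb R^n$ for every $w\in\Sigma$.*

*Then, for every $S\in\mathcal S$ and every $\varepsilon>0$, (SOP) is stable at $\varepsilon$ and the sets $E(\varepsilon,K)$ and $W(\varepsilon,K)$ are contractible.*

*Proof.* Assumption (H) holds, so it suffices to exclude a trap. Suppose that there is one, with $w_0=\sum\lambda_iw_i$. Put $x=x(w_0)$ and $v_i=x(w_i)-x$. If $\dim Y\le d$, Carathéodory's theorem lets us take $N\le d$. So in either case the $v_i$ span a space of dimension at most $d$.

Fix $i$ and $j$, possibly equal. By (3.3) and (ii), some $w\in\Sigma$ satisfies
$$w(a_i+a_j-a_0)<h(w)\le w(f(x+v_i+v_j)).$$
By (4.1),
$$\langle v_i,v_j\rangle>-\delta|v_i||v_j|\qquad\text{for all }i,j.\tag{4.2}$$
In particular, $v_i\ne0$. By (ii), $\nabla(w_i\circ f)(x+v_i)=0$, and hence $|\nabla(w_i\circ f)(x)+cv_i|\le c\delta|v_i|$. Also $\sum\lambda_i\nabla(w_i\circ f)(x)=0$. Therefore
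$$\Big|\sum\lambda_iv_i\Big|\le\delta\sum\lambda_i|v_i|.\tag{4.3}$$
Since $\delta\le1/d$, inequalities (4.2) and (4.3) contradict Lemma 2.5. □

This proof uses only sums of two steps, whereas a trap restricts sums of every length. Nevertheless, the bound is nearly optimal. To show this, we first turn configurations of vectors into problems.

**Lemma 4.3.** *Let $v_1,\dots,v_n$ be a basis of $\mathbb R^n$ that satisfies (4.3) for some convex coefficients $\lambda_i$. Let $\theta$ be $(1,\delta)$-pinched. With $z_k=\sum k_iv_i$, suppose that*
$$Q(k):=\theta(z_k)-\theta(0)-\sum k_i\big(\theta(v_i)-\theta(0)\big)>0\qquad\text{for all }k\in\mathbb Z^n_+,\ |k|\ge2.$$
*Then there is a map $f:\mathbb R^n\to\mathbb R^{2n+1}$ with $(1,\delta)$-pinched components which, for $C=\mathbb R_+^{2n+1}$ and $u=(1,\dots,1)$, has a trap on every $K$ satisfying Theorem 4.2(ii).*

*Proof.* Put $y=\sum\lambda_iv_i$. By (4.3), there are symmetric matrices $E_i$ with
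$$\|E_i\|\le\delta,\qquad E_iv_i=-\frac{|v_i|}{\sum_j\lambda_j|v_j|}\,y;$$
multiples of reflections will do. For $i\le n$, let $f_i(x)=\frac12\langle(I+E_i)(x-v_i),x-v_i\rangle$. Then $v_i$ minimizes $f_i$, and $\sum\lambda_i\nabla f_i(0)=0$. Take the first $n$ coordinate functionals as $w_1,\dots,w_n$, and put $w_0=\sum\lambda_iw_i$. Thus $x(w_i)=v_i$ and $x(w_0)=0$.

Write $\theta_p=\theta-\langle p,\cdot\rangle$. If $\theta_p$ is a convex combination of components of $f$, then the left side of (3.3) is at most
$$\theta_p(0)+\sum k_i\big(\theta_p(v_i)-\theta_p(0)\big)-\min\theta_p.\tag{4.4}$$
Choose $p_*$ so that $\theta_{p_*}(v_i)-\theta_{p_*}(0)=-1$ for all $i$. For $p=p_*$, the number (4.4) is at most $-(|k|-1)/2$ for all but finitely many $k$. For each remaining $k$ with $|k|\ge2$, the choice $p=\nabla\theta(z_k)$ makes (4.4) equal to $-Q(k)<0$. Enclose these finitely many points $p$, and $p_*$, in a simplex. Let the last $n+1$ components of $f$ be the functions $\theta_p$ at its vertices. Then (3.3) holds for small $\tau>0$. □

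Let $\kappa_n$ be the supremum of the numbers $\kappa$ with the following property: the conclusion of Theorem 4.2 holds for every pinched problem in $n$ variables that has condition number at most $\kappa$ and satisfies (ii).

**Theorem 4.4.** *We have $\kappa_2=3$. There is an absolute constant $A$ such that, for all $n\ge2$,*
$$1+\frac2{n-1}\le\kappa_n\le1+\frac{A(\log n)^4}{n}.$$

*Proof.* The lower bounds follow from Theorem 4.2. The sequence $\kappa_n$ is nonincreasing, because adding variables $x'$ and the term $\frac c2|x'|^2u$ preserves pinching and traps. For the upper bounds we apply Lemma 4.3 and Theorem 3.6.

Let $n=2$ and $\frac12<\delta<1$. Take $v_\pm=(\pm\sqrt3,1)$ and $\theta(x)=\frac12\langle Hx,x\rangle$, where $H=\operatorname{diag}(1-\delta,1+\delta)$. Then (4.3) holds with equal coefficients. Since $\langle Hv_+,v_-\rangle=4\delta-2>0$, every $Q(k)$ is a sum of positive terms. Hence $\kappa_2=3$.

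For the general bound, fix an integer $\nu\ge20$ and put
$$J=2^\nu,\quad R=\nu^2+1,\quad \beta=1+\frac1\nu,\quad \alpha^2=\frac{18\nu^2}{J},\quad \delta=128\alpha^2<1,\quad l_r=4^{-r}.$$
Let $e_{r,i}$, for $1\le r\le R$ and $1\le i\le J$, be the standard basis of $\mathbb R^{RJ}$. Define
$$\bar e_r=J^{-1/2}\sum_ie_{r,i},\qquad s_{r,i}=e_{r,i}-J^{-1/2}\bar e_r,\qquad q_r=\alpha(\bar e_r-\beta\bar e_{r+1}),\qquad v_{r,i}=l_r(s_{r,i}+q_r),$$
where $\bar e_{R+1}=0$. The spaces $\operatorname{span}_i\{s_{r,i}\}$ are orthogonal to one another and to all the vectors $\bar e_r$. Also $\sum_is_{r,i}=0$ and $|s_{r,i}|\ge0.9$. The vectors $v_{r,i}$ form a basis.

*Step 1: inequality (4.3).* Give $v_{r,i}$ the coefficient $\beta^{r-1}/(Jl_r)$. The resulting combination telescopes to $\alpha\bar e_1$. The same combination of the lengths $|v_{r,i}|$ is at least $0.9\beta^{\nu^2}\ge0.9J$. Since $0.9J\delta>1>\alpha$, inequality (4.3) holds after normalizing the coefficients.

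*Step 2: a quadratic estimate.* Let $|k|\ge2$ and $k_r=\sum_ik_{r,i}$. Let $r_0$ be the first index with $k_r>0$. Put $k'_{r_0}=k_{r_0}-1$, and $k'_r=k_r$ for $r\ne r_0$. Set
$$X_r=l_rk_r',\qquad U=\sum_rl_rX_r>0,\qquad \zeta_r=X_r-\beta X_{r-1}\quad(X_0=0).$$
We claim that
$$|z_k|^2-\sum k_{r,i}|v_{r,i}|^2\ge-15\alpha^2U.\tag{4.5}$$

The $s$-components in block $r$ contribute
$$l_r^2\Big(\sum_i(k_{r,i}^2-k_{r,i})-\frac{k_r(k_r-1)}J\Big)\ge-l_r^2\min\Big\{\frac{k_r(k_r-1)}J,\,k_r\Big\}\ge-2\min\Big\{\frac{X_r^2}J,\,l_rX_r\Big\}.$$
The $q$-components contribute
$$\Big|\sum X_rq_r\Big|^2+2l_{r_0}\sum X_r\langle q_{r_0},q_r\rangle-\sum l_rX_r|q_r|^2\ \ge\ \alpha^2|\zeta|^2-12\alpha^2U-3\alpha^2U.$$
Here we used $|q_r|^2\le3\alpha^2$ and $l_{r_0}=4l_{r_0+1}$. For $r\ge r_0$, the only negative inner product is $\langle q_{r_0},q_{r_0+1}\rangle=-\alpha^2\beta$.

Let $r_1$ be the first index with $X_r>0$. Then $l_{r_1}\le X_{r_1}\le|\zeta|$, and $X_{r_1+j}\le\beta^j\sqrt{j+1}\,|\zeta|$ by the Cauchy–Schwarz inequality. Use the first entry of the minimum for $j<\nu$, where $\beta^{2j}\le8$. Use the second for $j\ge\nu$, where $4^{-j}\beta^j\sqrt{j+1}\le2^{-j}$. This gives
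$$2\sum_r\min\Big\{\frac{X_r^2}J,\,l_rX_r\Big\}\le\frac{2(8\nu^2+2)}J|\zeta|^2\le\alpha^2|\zeta|^2 .$$
Adding the contributions proves (4.5).

*Step 3: the function $\theta$.* For $t>0$, define
$$b_t(x)=\begin{cases}\frac12|x|^2-\frac14t^2&\text{if }|x|\le t/2,\\-\frac12(t-|x|)^2&\text{if }t/2\le|x|\le t,\\0&\text{if }|x|\ge t.\end{cases}$$
Its gradient is $1$-Lipschitz. Put $b(x)=\sum_{r,i}b_{l_r/2}(x-v_{r,i})$. Two centres in block $r$ are $\sqrt2\,l_r$ apart. A centre in block $r$ is at distance at least $0.9l_r$ from every point whose $s$-component in that block is zero. Hence the supporting balls are disjoint, none contains $0$, and none with $r<r_0$ contains $z_k$.

It follows that $\theta=\frac12|\cdot|^2+\delta b$ is $(1,\delta)$-pinched, and that
$$b(z_k)-\sum k_{r,i}\,b(v_{r,i})\ge\frac1{16}\Big(\sum_rk_rl_r^2-l_{r_0}^2\Big)=\frac U{16}.$$
Together with (4.5), this gives $Q(k)\ge(-\frac{15}2+8)\alpha^2U>0$.

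Thus there is a trap in dimension $(\nu^2+1)2^\nu$ with $\delta=2304\,\nu^2\,2^{-\nu}$. For large $n$, take the largest $\nu$ for which this dimension is at most $n$. Then $\delta=O((\log n)^4/n)$. For the remaining $n$, use $\kappa_n\le3$. □

*Remark* 4.5. (i) Assumption (ii) of Theorem 4.2 cannot be omitted, since Example 3.8 has condition number $1$.

(ii) Without additivity no condition number above $1$ suffices, even for $n=2$. Given $0<\delta<1$, take $v_\pm=(\pm1,\delta)$, which satisfy (4.3). Construct $f_1,f_2$ as in Lemma 4.3, and let $f_3(x)=\frac12|x-(0,T)|^2$ with $T$ so large that $f_3(0)-f_3(v_\pm)\ge2\varepsilon$. In Lemma 3.5, omit the sums and take $S=\operatorname{cl}\big((\{0\}\cup D_1\cup D_2)+C\big)$. The third coordinate is nonnegative on $S$, so the formula for $W(\varepsilon,K)$ in Lemma 2.2 remains valid. So do (3.2), (3.6) and (3.7). Hence $W(\varepsilon,K)$ is disconnected.

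We next obtain rates, and we allow the shape of the values to vary. Assume the following.

**(P)** $n\ge2$ and $F(x)=f(x)+B(x)$, where $f$ is $(c,\delta)$-pinched with $\delta<1/n$. The sets $B(x)$ are nonempty and compact, and $d_H(B(x),B(y))\le\sigma|x-y|$. Moreover, $S\in\mathcal S$ and $W(\mathbb R^n)\subseteq K$.

No convexity of $B$ or of its values is required. If the inclusion $W(\mathbb R^n)\subseteq K$ holds for $S=C$, then it holds for all $S\in\mathcal S$. Put
$$\omega=\frac1n-\delta,\qquad \varepsilon_*=\frac{24\sigma^2}{c\,\omega^2},\qquad \Lambda=\frac6{\omega\sqrt c},\qquad L=\sigma+\sup_{w\in\Sigma,\ \operatorname{dist}(x,K)\le1}|\nabla(w\circ f)(x)|.$$
These constants are finite and do not depend on $S$.

Write $\varphi(x,v)=\Delta(x,x+v)$. By (4.1) and the Lipschitz property of $\Delta$,
$$|\varphi(x+e,v)-\varphi(x,v)+c\langle e,v\rangle|\le|e|(c\delta|v|+2\sigma).\tag{4.6}$$
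For $0\le\eta\le c\omega/4$, define
$$g^\eta(x)=\max_{v\in\mathbb R^n}\,[\varphi(x,v)+\eta|v|^2]\ \ge0,$$
and let $V^\eta(x)$ be the set of maximizers. Lemma 2.2(i) gives
$$\varphi(x,v)+\eta|v|^2\le\big(|\nabla(\ell\circ f)(x)|+\sigma\big)|v|-\tfrac c8|v|^2 .$$
So $g^\eta$ is continuous, and $V^\eta$ is upper semicontinuous with nonempty compact values. For $x\in K$, these values lie in the ball of radius $8L/c$.

If $v\in V^0(x)$, then $g^0(x)\ge\varphi(x,v)+g^0(x+v)$, so $g^0(x+v)=0$. Hence $x+V^0(x)\subseteq K$, and $g^0=g$. Finally, put
$$\Psi(e,v)=c\langle e,v\rangle-|e|(c\delta|v|+2\sigma).$$
By (4.6),
$$g^\eta(x+e)\le g^\eta(x)-\Psi(e,v)\qquad\text{for }v\in V^\eta(x+e).\tag{4.7}$$

**Lemma 4.6.** *Assume (P), and let $t=g^\eta(x)>\varepsilon_*$. Then the convex cone generated by $V^\eta(x)$ contains a unit vector $e$ such that $\Psi(e,v)\ge\omega\sqrt{ct/8}$ for all $v\in V^\eta(x)$.*

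*Proof.* Let $v,v'\in V^\eta(x)$. By Lemma 2.2(i),
$$t\ge\varphi(x,v)+\varphi(x+v,v')+\eta|v+v'|^2 .$$
Applying (4.6) to the second term gives
$$(c-2\eta)\langle v,v'\rangle+|v|(c\delta|v'|+2\sigma)\ge t.\tag{4.8}$$
For $v'=v$ this yields $c(1+\delta)|v|^2+2\sigma|v|\ge t$. If $c\omega|v|<4\sigma$, it would follow that
$$t\le\big(16(1+\delta)+8\omega\big)\frac{\sigma^2}{c\,\omega^2}\le\varepsilon_* .$$
So $2\sigma\le c\omega|v|/2$ on $V^\eta(x)$, and (4.8) implies
$$(c-2\eta)\langle v,v'\rangle+c\Big(\delta+\frac\omega2\Big)|v||v'|\ge t.$$
Hence $2c|v|^2\ge t$. Since $nc(\delta+\omega/2)\le c-2\eta$, we also have $\langle v,v'\rangle>-|v||v'|/n$. The vector $e$ of Lemma 2.5 then satisfies $\Psi(e,v)\ge c\omega|v|/2\ge\omega\sqrt{ct/8}$. □

**Theorem 4.7.** *Assume (P). Let $0<r\le1$, and let $K'$ be a nonempty compact set with $d_H(K',K)\le r$.*

(i) *For $\varepsilon\ge\varepsilon_*$ and $x\in K$,*
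$$\operatorname{dist}(x,W(\varepsilon,K))\le\Lambda\max\{\sqrt{g(x)}-\sqrt\varepsilon,\,0\}.$$
*In particular, $d_H(W(\varepsilon,K),W(\varepsilon',K))\le\Lambda|\sqrt\varepsilon-\sqrt{\varepsilon'}|$ for $\varepsilon,\varepsilon'\ge\varepsilon_*$.*

(ii) *For $\varepsilon>\varepsilon_*$, the sets $E(\varepsilon,K)$ and $W(\varepsilon,K)$ are contractible.*

(iii) *If $\xi:=|\varepsilon-\varepsilon'|+2Lr<\varepsilon-\varepsilon_*$, then both $E(\varepsilon',K')$ and $W(\varepsilon',K')$ are within Hausdorff distance $r+\Lambda\xi/\sqrt\varepsilon$ of $W(\varepsilon,K)$.*

(iv) *If $\sigma=0$, then both exact solution sets $E(K')$ and $W(K')$ are within Hausdorff distance $A'r^{1/4}$ of $W(K)$, where $A'$ depends only on $c$, $\omega$ and $L$.*

*Proof.* (i) Let $y$ minimize $\Lambda\sqrt{\max\{g,\varepsilon\}}+|\cdot-x|$ on $K$. Suppose that $g(y)>\varepsilon$, and take $e$ from Lemma 4.6 at $y$. Since $y+V^0(y)\subseteq K$ and $K$ is convex, $y+se\in K$ for small $s>0$. By (4.7) and the upper semicontinuity of $V^0$, the upper right derivative of $\Lambda\sqrt g$ in the direction $e$ is at most
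$$-\Lambda\omega\sqrt{c/32}=-6/\sqrt{32}<-1 .$$
This contradicts the choice of $y$. So $g(y)\le\varepsilon$, and comparison of the values at $y$ and $x$ gives the estimate.

(ii) Choose $\varepsilon_1\in(\varepsilon_*,\varepsilon)$, and put $K^+=\{x\in K:g(x)\ge\varepsilon_1\}$. For $x\in K^+$, Lemma 4.6 provides $y\in K$ with $\Psi(y-x,\cdot)>0$ on $V^0(x)$. The same $y$ works near $x$, and $\Psi$ is concave in its first argument. A partition of unity gives a continuous choice $y(x)$ on $K^+$.

The function $\Psi$ is also positively homogeneous in its first argument. By compactness and (4.7), there is $s_0\in(0,1]$ such that
$$g\big(x+s(y(x)-x)\big)<g(x)\qquad\text{for }x\in K^+,\ 0<s\le s_0 .$$
Let $\chi:K\to[0,1]$ be continuous, equal to $0$ on $\{g\le\varepsilon_1\}$ and to $1$ on $\{g\ge\varepsilon\}$. Apply Lemma 2.4 to $T(x,t)=x+ts_0\chi(x)(y(x)-x)$.

(iii) For $x\in K$ and $x'\in K'$ with $|x-x'|\le r$, we have
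$$|g(x)-g_{K'}(x')|\le2Lr.\tag{4.9}$$
Thus each $x'\in W(\varepsilon',K')$ is within $r$ of a point of $W(\varepsilon+\xi,K)$. By (i), it is within $r+\Lambda\xi/\sqrt\varepsilon$ of $W(\varepsilon,K)$.

Conversely, let $x\in W(\varepsilon,K)$ and $\varepsilon_*<\varepsilon''<\varepsilon-\xi$. By (i), $x$ is within $\Lambda(\sqrt\varepsilon-\sqrt{\varepsilon''})$ of a point of $W(\varepsilon'',K)$. By (4.9), that point is within $r$ of $E(\varepsilon',K')$. Now let $\varepsilon''\uparrow\varepsilon-\xi$.

(iv) Here $\varepsilon_*=0$. By (4.9) and (i), each point of $W(K')$ is within $r+\Lambda\sqrt{2Lr}$ of $W(K)$.

Conversely, let $x\in W(K)$ and $\eta=c\omega\sqrt r/4$. Since $\varphi(x,\cdot)\le0$, we have $g^\eta(x)\le\eta(8L/c)^2$. Repeat the argument of (i) for $g^\eta$, with $\varepsilon=0$, minimizing over $\mathbb R^n$. It gives a point $y$ with $g^\eta(y)=0$ and $|y-x|\le8\Lambda L\sqrt\eta/c$. Thus
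$$\Delta(y,z)\le-\eta|z-y|^2\qquad\text{for all }z\in\mathbb R^n,$$
and in particular $y\in W(\mathbb R^n)\subseteq K$.

Choose $y'\in K'$ with $|y-y'|\le r$. By Lemma 2.2(iii), there is $z\in E(K')$ with $\Delta(y',z)\ge0$. Then $\Delta(y,z)\ge-Lr$, and so $|z-y|\le\sqrt{Lr/\eta}$. Both $|y-x|$ and $|z-y|$ are at most constant multiples of $r^{1/4}$. Since $E(K')\subseteq W(K')$, the proof is complete. □

Finally, we return to (H). Traps depend only on the weighted-sum solutions, so pinching can also be imposed on the concave value function $h$. This allows active constraints. We measure the nonconvexity of an ordering set by
$$\gamma(S)=\inf\{\gamma\ge0:\operatorname{conv}S+\gamma u\subseteq S\}.$$

**Theorem 4.8.** *Assume (H). Let $\dim Y=m$ with $3\le m<\infty$, let $C$ be pointed, and put $\Pi=\{w\in Y^*:w(u)=1\}$.*

(i) *Suppose that $-h$ is the restriction to $\Sigma$ of a function on $\Pi$ that is $(c,\delta)$-pinched for some Euclidean structure, with $\delta\le1/(m-1)$. Then statements (a)–(e) of Theorem 3.6 hold.*

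(ii) *Suppose that $-h$ extends to a $C^2$ function with positive definite Hessian on a neighbourhood of $\Sigma$ in $\Pi$. Then there is $\gamma_0>0$ with the following property. For every $S\in\mathcal S$ with $\gamma(S)<\gamma_0$, every $B$ and every $\varepsilon>0$, (SOP) is stable at $\varepsilon$ and the sets $E(\varepsilon,K)$ and $W(\varepsilon,K)$ are contractible.*

*Proof.* Choose coordinates $Y=\mathbb R^{m-1}\times\mathbb R$ with $u=(0,1)$, and write $w(t,s)=s-\langle p,t\rangle$. This identifies $\Sigma$ with a convex body $P\subseteq\mathbb R^{m-1}$. Let $H(p)$ be the extension of $-h$. The first component of $a(w)$ is a subgradient of $H|_P$ at $p$. For interior $p$, and then by continuity for all $p\in P$,
$$a(w)=\big(\nabla H(p),\ \langle p,\nabla H(p)\rangle-H(p)\big).$$
Also,
$$G(t,s)=s-\max_{p\in P}\,[\langle p,t\rangle-H(p)].$$

(i) Choose the coordinates to match the given Euclidean structure. The conjugate $\psi=H^*$ is pinched with the same $\delta$. For a trap we have $a_i=(t_i,\psi(t_i))$ and $p_i=\nabla\psi(t_i)$. Moreover, $G(t,s)\ge s-\psi(t)$. So (3.3) gives
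$$\psi(t_i+t_j-t_0)>\psi(t_i)+\psi(t_j)-\psi(t_0),$$
while $\sum\lambda_i(\nabla\psi(t_i)-\nabla\psi(t_0))=0$. Hence the vectors $v_i=t_i-t_0\in\mathbb R^{m-1}$ satisfy (4.2) and (4.3). This contradicts Lemma 2.5.

(ii) By (3.1), $\gamma(S_B)\le\gamma(S)$, so we may take $B=\{0\}$. Suppose that the assertion fails. By Lemma 3.3, there is a sequence of ordering sets $S$ with $\gamma(S)\to0$, each having a critical point $x$.

Let $\hat\rho$ be the function of Lemma 2.1 for $\overline{\operatorname{conv}}\,S$. It is concave, and $\rho\le\hat\rho\le\rho+\gamma(S)$. For $w,w'\in\Sigma(x)$ and $z=\frac12(a(w)+a(w'))$, it follows that $\rho(f(x)-z)\ge g(x)-\gamma(S)$. By (3.2),
$$0\le G\big(\tfrac12(a(w)+a(w'))\big)\le\gamma(S).$$
The middle expression vanishes only if $a(w)=a(w')$, because weighted sums have unique minimizers. Since $\nabla H$ is injective on $P$, it vanishes only if $w=w'$. By compactness, the diameters of the sets $\Sigma(x)$ tend to $0$. Along a subsequence, all weights of the traps given by Lemma 3.4 therefore converge to one weight $\bar w$.

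Choose the coordinates so that the Hessian of $H$ at $\bar w$ is the identity. Cutting off the second-order Taylor remainder on a small ball gives a $(1,\frac1{m-1})$-pinched function $\tilde H$ on $\Pi$ that agrees with $H$ near $\bar w$. The points $a_i+a_j-a_0$ converge to $a(\bar w)$, where the minimum defining $G$ is attained only at $\bar w$. So the weights attaining $G$ at these points also converge to $\bar w$.

Far enough along the sequence, we thus have $G(t,s)\ge s-\tilde H^*(t)$ at all these points. The argument of (i), with $\psi=\tilde H^*$, gives a contradiction. □

*Remark* 4.9. The assumption of Theorem 4.8(ii) holds if $f$ is $C^2$ and, for every $w\in\Sigma$, the point $x(w)$ is interior to $K$, the Hessian of $w\circ f$ is positive definite there, and $Df(x(w))$ has rank $m-1$. The last requirement is the rank condition of Smale [18]. Indeed, the implicit function theorem shows that the Hessian of $-h$ is $Df\,[\nabla^2(w\circ f)]^{-1}Df^{\mathsf T}$, which is positive definite along $\Pi$. No bound on the condition number is involved.

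Suppose that $S$ is generated additively by $C$ and by steps $s$ with $\|s\|_u\le r$. Carathéodory's theorem and rounding give $\gamma(S)\le mr$. So, for such a problem, sufficiently small indivisibilities preserve stability and contractibility at every positive tolerance, even at tolerances far smaller than the indivisibilities. Rounding arguments of Shapley–Folkman type [19] ordinarily give conclusions only up to the rounding error.

## 5. Conclusions

For strictly quasiconvex problems with values of a fixed shape, we have characterized stability, connectedness and contractibility under all additive ordering sets. When the feasible set contains the unconstrained minimizers, a second-order pinching condition guarantees all three properties. Its threshold is determined exactly for two variables, and up to a logarithmic factor in general. Strictly below the threshold, the convergence rates do not depend on the ordering set.

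Several questions remain. We have not determined $\kappa_n$ for $n\ge3$, and we do not claim that the exponent $1/4$ in Theorem 4.7(iv) is optimal. For values of varying shape, Theorem 4.7 gives only a sufficient condition above the tolerance $\varepsilon_*$, and a characterization like Theorem 3.6 is open.
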